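# GLOBAL ERROR BOUNDS FOR MIXED PARAMETRIC VECTOR QUASI-EQUILIBRIUM PROBLEMS WITH BACKWARD EXTENDABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which constraint maps $K$ make the regularized gap function of every strongly monotone mixed vector quasi-equilibrium problem in $\mathbb R^n$ an error bound at all feasible points. We consider continuous convex-valued maps with $x\in K(x)$ for all $x$, and introduce a condition on segments called backward extendability. Under this condition every set $K(x)$ contains a solution, and the gap function bounds the distance to it with the best possible constant. Neither a contraction condition nor a common solution of the component problems is needed. For maps given by a field of convex cones that is locally Hölder with exponent above $1/2$, the condition is also necessary, even for lower semicontinuity of the solution sets of all strongly monotone quasi-variational inequalities. For fields of subspaces an exponent above $1/3$ suffices, and the condition is then the symmetry $y\in K(x)\Leftrightarrow x\in K(y)$. For general maps, symmetry does not give a Hölder error bound.

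**Keywords:** *Backward extendable map, global error bound, mixed parametric vector quasi-equilibrium problem, regularized gap function, strongly monotone.*

## 1. Introduction and preliminaries

In 1992, Fukushima regularized the gap function of Auslender (1976) by subtracting a quadratic term. For a strongly monotone variational inequality on a fixed convex set, the resulting function controls the distance from any feasible point to the solution (Yamashita and Fukushima (1997)). Related estimates are known for equilibrium problems (Mastroeni (2003)) and for vector problems on a fixed set (Charitha and Dutta (2010), Tanabe *et al.* (2020)).

When the constraint set $K(x)$ moves with $x$, the main error and stability estimates are of two kinds. The first kind requires the set to move slowly, which forces the solution to be unique (Nesterov and Scrimali (2011), Gupta and Mehra (2012), Wachsmuth (2020)). The second requires a symmetry of $K$ and covers only points $x\in K(x_0)$, where $x_0$ is a solution (Aussel *et al.* (2011), Duy *et al.* (2022)).

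Let $A\subset\mathbb R^n$ be nonempty, closed and convex, with relative interior $\operatorname{ri}A$. We write $\mathbb B$ for the closed unit ball, $d$ for the distance from a point to a set, and $d_H$ for the Hausdorff distance. Let $\Gamma$ be a set of parameters. Given $K:A\times\Gamma\to2^A$, $H_i:A\times A\to\mathbb R$, $T_i:\Gamma\times A\to\mathbb R^n$ and $\kappa:A\times A\to\mathbb R^n$, put

$$F_i(\gamma,x,y)=H_i(x,y)+\langle T_i(\gamma,x),\kappa(y,x)\rangle,\qquad F=\max_{1\le i\le m}F_i .$$

The problem $(\mathrm{MPVQEP})_\gamma$ of Duy *et al.* (2022) asks for $x\in K(x,\gamma)$ such that $F(\gamma,x,y)\ge0$ for all $y\in K(x,\gamma)$. Its solution set is $S(\gamma)$, and for $\theta>0$ its regularized gap function is

$$\Omega_\theta(\gamma,x)=\max_{y\in K(x,\gamma)}\{-F(\gamma,x,y)-\theta\|x-y\|^2\}.\tag{1}$$

We omit $\gamma$ when it is fixed. Two special cases are the following.

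(a) If $m=1$ and $\kappa\equiv0$, we obtain the quasi-equilibrium problem of Bigi and Passacantando (2016).

(b) If $m=1$ and $F(\gamma,x,y)=\langle T(x)-\gamma,y-x\rangle$ with $\gamma\in\mathbb R^n$, we obtain a quasi-variational inequality. We denote its solution set by $S_T(\gamma)$.

We use three assumptions.

**(A1)** The map $K$ is lower semicontinuous, has a closed graph and convex values, and satisfies $x\in K(x)$ for all $x\in A$.

**(A2)** Each $F_i$ is continuous on $A\times A$, is convex in $y$, and satisfies $F_i(x,x)=0$.

**(A3)** There is $\sigma>0$ such that $F_i(x,y)+F_i(y,x)\le-\sigma\|x-y\|^2$ for all $i$ and all $x,y\in A$.

The hypotheses of Duy *et al.* (2022) on $H_i$, $T_i$ and $\kappa$ imply (A2) and (A3), with $\sigma$ the sum of their two moduli. They do not require $x\in K(x)$ everywhere. Their Theorem 2 assumes that the $m$ component problems have a common solution $x_0$, and that $x\in K(x_0)$ implies $x_0\in K(x)$. For $\theta<\sigma$ it gives $\|x-x_0\|^2\le\Omega_\theta(x)/(\sigma-\theta)$ on $K(x_0)$.

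Is symmetry the property of $K$ that makes this estimate hold on all of $A$, with the distance to $S$ on the left? We show that it is for Hölder fields of subspaces with exponent above $1/3$, and that it is not in general. The following condition takes its place.

**Definition 1.** The map $K$ is said to be

(i) *symmetric* if $y\in K(x)$ implies $x\in K(y)$;

(ii) *backward extendable* if, for all $x\in\operatorname{ri}A$, $y\in A$ and $t\in(0,1)$, the point $z=(1-t)x+ty$ satisfies
$$y\in K(z)\ \Longrightarrow\ z\in K(x).$$

Thus, if a straight move may be continued beyond $z$, then the move to $z$ was already allowed.

Besides Brouwer's theorem, we need two known results.

**Theorem A** (Browder (1960)). *Let $B\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Phi:[0,1]\times B\to B$ be continuous. Then $\{(s,u):\Phi(s,u)=u\}$ has a connected subset that meets both $\{0\}\times B$ and $\{1\}\times B$.*

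A vector $\zeta$ is a *proximal subgradient* of $\phi$ at $u_0$ if $\phi(u)\ge\phi(u_0)+\langle\zeta,u-u_0\rangle-k\|u-u_0\|^2$ for some $k$ and all $u$ near $u_0$.

**Theorem B** (Clarke *et al.* (1998), Chapter 4, Section 6). *Let $U\subset\mathbb R^n$ be open, let $\phi:\mathbb R^n\to\mathbb R$ be continuous, and let $V:\mathbb R^n\to\mathbb R^n$ be continuous and bounded. Suppose that $\langle\zeta,V(u)\rangle\le0$ for every $u\in U$ and every proximal subgradient $\zeta$ of $\phi$ at $u$. Then each $u_0\in U$ is the initial point of a solution of $\dot u=V(u)$ such that $\phi(u(s))\le\phi(u_0)$ as long as the solution has stayed in $U$.*

## 2. Global error bounds for $(\mathrm{MPVQEP})_\gamma$

We begin with standard properties of the maximizer in (1).

**Lemma 1.** *Assume* (A1) *and* (A2).

(a) *For every compact $Q\subset A$ and $c>0$ there is $R>0$ such that $\|x-y\|<R$ whenever $x\in Q$, $y\in A$ and $F(x,y)\le-c\|x-y\|^2$.*

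(b) *The maximum in* (1) *is attained at a unique point $g(x)$. The map $g$ is continuous, $F(x,g(x))\le0$, and $g(x)=x$ if and only if $x\in S$.*

*Proof.* (a) Let $b$ be the maximum of $|F(x,w)|$ over $x\in Q$ and $w\in A\cap(x+\mathbb B)$. If $r=\|x-y\|>1$, convexity gives
$$-b\le F(x,x+(y-x)/r)\le F(x,y)/r\le-cr.$$
So any $R>\max\{1,b/c\}$ will do.

(b) The function maximized in (1) is strictly concave and vanishes at $y=x$. By (a), the set where it is nonnegative is compact, and is bounded locally uniformly in $x$. Hence $g$ is well defined and locally bounded, and $F(x,g(x))\le0$.

Suppose that $x_k\to x$ and $g(x_k)\to w$. Then $w\in K(x)$. Every $y\in K(x)$ is a limit of points of $K(x_k)$, so $w$ is a maximizer at $x$. Thus $g$ is continuous.

Clearly $x\in S$ implies $g(x)=x$. Conversely, if $g(x)=x$ and $y\in K(x)$, testing (1) with $x+s(y-x)$ gives $sF(x,y)+\theta s^2\|x-y\|^2\ge0$ for $s\in(0,1)$. Dividing by $s$ and letting $s\to0$, we get $F(x,y)\ge0$. □

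For $x\in A$, put
$$Z(x)=\{u\in K(x):F_i(u,x)\ge0\ \text{ for } i=1,\dots,m\}.$$
The map $Z$ has a closed graph, and (A3) gives
$$F(x,u)\le-\sigma\|x-u\|^2\qquad\text{for all }u\in Z(x).\tag{2}$$
In particular, $Z(x)=\{x\}$ when $x\in S$.

Let $Q\subset A$ be compact and convex, and take $R$ from Lemma 1(a) with $c=\sigma$. Let $\Pi$ be the projection onto $R\mathbb B$, and put $B=A\cap(Q+R\mathbb B)$. For $x\in Q$ and $t\in(0,1)$, define
$$\Phi_{x,t}(u)=x+\Pi\big(t(g(u)-x)\big).$$
This map sends the compact convex set $B$ into itself and is continuous in $(x,u)$. It is a truncated form of the approximation of Browder (1967), although here $g$ need not be nonexpansive.

**Lemma 2.** *Assume* (A1)–(A3), *and let $K$ be backward extendable. If $x\in Q\cap\operatorname{ri}A$ and $u=\Phi_{x,t}(u)$, then $u\in Z(x)$ and $\|g(u)-u\|\le R(1-t)/t$.*

*Proof.* We have $u=(1-t')x+t'g(u)$ for some $t'\in(0,t]$. Since $g(u)\in K(u)$, backward extendability gives $u\in K(x)$. For each $i$,
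$$0=F_i(u,u)\le(1-t')F_i(u,x)+t'F_i(u,g(u))\le(1-t')F_i(u,x).$$
Thus $u\in Z(x)$. By (2), $\|u-x\|<R$, so the truncation is inactive and $u-x=t(g(u)-x)$. Therefore $g(u)-u=\frac{1-t}{t}(u-x)$. □

We can now prove the error bound. Put
$$c(\sigma,\theta)=\max_{0\le s\le1}(\sigma s-\theta s^2)=\begin{cases}\sigma-\theta,&\theta\le\sigma/2,\\ \sigma^2/(4\theta),&\theta\ge\sigma/2.\end{cases}$$

**Theorem 1.** *Assume* (A1)–(A3), *and let $K$ be backward extendable. Then for every $x\in A$ there is a solution $x_0\in S\cap Z(x)$. In particular $x_0\in K(x)$, and for every $\theta>0$,*
$$d(x,S)\le\|x-x_0\|\le\sqrt{\frac{\Omega_\theta(x)}{c(\sigma,\theta)}}.\tag{3}$$

*Proof.* Let $Q=A\cap(x+\mathbb B)$. Choose $x_k\in Q\cap\operatorname{ri}A$ with $x_k\to x$, and $t_k\uparrow1$. By Brouwer's theorem, $\Phi_{x_k,t_k}$ has a fixed point $u_k\in B$. Let $x_0$ be a cluster point of $(u_k)$. Lemma 2 gives $x_0\in Z(x)$ and $g(x_0)=x_0$, so $x_0\in S$.

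For $s\in[0,1]$, the point $x+s(x_0-x)$ belongs to $K(x)$. Convexity and (2) yield
$$\Omega_\theta(x)\ge(\sigma s-\theta s^2)\|x-x_0\|^2.$$
Maximizing over $s$ proves (3). □

**Remark 1.** The constant in (3) is best possible for all $\sigma$ and $\theta$. Equality holds at every point when $A=K(x)=[0,1]$ and $F(x,y)=\sigma x(y-x)$.

**Remark 2.** Besides constant maps, the following maps are backward extendable. Assumption (A1) has to be checked separately.

(i) $K(x)=\{y\in A:q_j(x,y)\le0,\ j\in J\}$, where each $q_j$ vanishes on the diagonal, is convex in $y$, and is pseudomonotone in the sense that $q_j(z,x)\ge0$ implies $q_j(x,z)\le0$.

Indeed, with the notation of Definition 1, $0\le(1-t)q_j(z,x)+tq_j(z,y)$. So $y\in K(z)$ gives $q_j(z,x)\ge0$, and then $q_j(x,z)\le0$. Examples are $f(y)-f(x)$ with $f$ convex, $\langle G(x),y-x\rangle$ with $G$ monotone, and $\langle p,\kappa(y,x)\rangle$ with $\kappa$ skew and affine in each variable. Bigi and Passacantando (2016) used monotonicity conditions on constraint bifunctions to study stationary points of the gap function.

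(ii) Every symmetric map of the form $K(x)=A\cap(x+C(x))$, where the $C(x)$ are linear subspaces.

Here $y\in K(z)$ gives $x\in K(z)$, because $x,z,y$ are collinear. Symmetry then gives $z\in K(x)$.

**Example 1.** Let $A=\mathbb R^3$, $\ell\in\mathbb R$, and
$$K(x)=\{y:y_3-x_3=\ell(x_1y_2-x_2y_1)\}.$$
This map satisfies (A1) and is of type (ii). Let $m=2$ and $F_i(x,y)=\langle x-ie_1,y-x\rangle$, so that $\sigma=1$. A point $x$ is a solution exactly when $x-pe_1$ is normal to $K(x)$ for some $p\in[1,2]$. Therefore
$$S=\Big\{\Big(\frac{p}{1+\ell^2\lambda^2},\ \frac{-p\ell\lambda}{1+\ell^2\lambda^2},\ \lambda\Big):p\in[1,2],\ \lambda\in\mathbb R\Big\}.$$
The two component problems correspond to $p=1$ and $p=2$, and have no common solution. Since $S$ is a surface, no condition forcing uniqueness holds. Theorem 1 gives $d(x,S)\le\sqrt{2\Omega_{1/2}(x)}$ on all of $\mathbb R^3$, however large $\ell$ is.

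Symmetry alone is not enough.

**Example 2.** Let $A=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$ and
$$K(x)=\{y\in A:y_1+x_2\le1,\ x_1+y_2\le1\}.$$
This is the constraint map of two players sharing one resource. It is symmetric. It satisfies (A1), since $x\in K(x)$ and its graph is a convex polyhedron. Consider the quasi-variational inequality with
$$T(x)=\big(x_1+x_2-1+\varphi(x_1),\ x_2-x_1-2\big),$$
where $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise. This operator is smooth and strongly monotone with modulus $1$.

The second coordinate of $T$ is negative on $A$, so no point with $x_1+x_2<1$ is a solution. At $x=(s,1-s)$ we have $K(x)=[0,s]\times[0,1-s]$, and the first coordinate of $T$ equals $\varphi(s)$. Hence $S=\{(0,1)\}$, and
$$d(x,S)=\sqrt2\,s,\qquad\Omega_\theta(x)\le\frac{e^{-2/s}}{4\theta}.$$
No Hölder error bound holds near the unique solution $x_0$. An estimate restricted to $K(x_0)$ sees only the edge $\{0\}\times[0,1]$.

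Next, we apply Theorem 1 to the solution set itself. Part (b) addresses, for our class of constraints, the question of Hölder continuity raised at the end of Duy *et al.* (2022).

**Theorem 2.** *Suppose that the assumptions of Theorem 1 hold for each $\gamma\in\Gamma$, with the same $\sigma$.*

(a) *Each $S(\gamma)$ is nonempty, closed and connected.*

(b) *Let $\gamma,\gamma'\in\Gamma$ satisfy, for all $x,y\in A$,*
$$|F(\gamma,x,y)-F(\gamma',x,y)|\le\varepsilon\|x-y\|,\qquad d_H(K(x,\gamma),K(x,\gamma'))\le\delta.$$
*If $\delta>0$, assume also that $F(\gamma,x,\cdot)$ and $F(\gamma',x,\cdot)$ are $\ell$-Lipschitz for every $x$. Then*
$$d_H(S(\gamma),S(\gamma'))\le\frac\varepsilon\sigma+\sqrt{\frac{\ell\delta}{\sigma}},$$
*where the last term is absent if $\delta=0$.*

*Proof.* (a) The set $S$ is nonempty by Theorem 1 and closed by Lemma 1. Suppose that it is the union of disjoint nonempty closed sets $S_0$ and $S_1$. For $j=0,1$, pick $x^j\in S_j$ and $x^j_k\in\operatorname{ri}A$ with $x_k^j\to x^j$. Let $Q\subset A$ be a compact convex set containing these points, and let $t_k\uparrow1$.

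Apply Theorem A to $\Phi_{x,t_k}$ as $x$ runs through the segment $[x_k^0,x_k^1]$. By Lemma 2, we obtain connected sets $E_k\subset B$ that meet both $Z(x_k^0)$ and $Z(x_k^1)$ and satisfy $\sup_{u\in E_k}\|g(u)-u\|\to0$. By compactness, $\sup_{u\in E_k}d(u,S\cap B)\to0$. Since $Z(x^j)=\{x^j\}$, we also have $d(x^j,E_k)\to0$. For large $k$ this contradicts the connectedness of $E_k$, because $S_0\cap B$ and $S_1\cap B$ are a positive distance apart.

(b) Let $x\in S(\gamma)$. Apply Theorem 1 at $x$ with the parameter $\gamma'$ to obtain $x_0\in S(\gamma')$, and put $r=\|x-x_0\|$. Choose $y\in K(x,\gamma)$ with $\|y-x_0\|\le\delta$. By (2),
$$0\le F(\gamma,x,y)\le F(\gamma',x,x_0)+\varepsilon r+\ell\delta\le-\sigma r^2+\varepsilon r+\ell\delta.$$
Thus $r\le\varepsilon/\sigma+\sqrt{\ell\delta/\sigma}$. Exchanging $\gamma$ and $\gamma'$ completes the proof. □

## 3. Necessity of backward extendability for conic constraints

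In this section $\operatorname{int}A\ne\emptyset$, and $K$ does not depend on $\gamma$ and has the form
$$K(x)=A\cap(x+C(x)),\tag{4}$$
where each $C(x)$ is a closed convex cone. We call $C$ *locally $\beta$-Hölder* if for every compact $Q\subset\operatorname{int}A$ there is $L$ such that
$$|d(v,C(x))-d(v,C(y))|\le L\|v\|\,\|x-y\|^\beta\qquad(x,y\in Q,\ v\in\mathbb R^n).$$

**Theorem 3.** *Let $K$ have the form* (4) *and satisfy* (A1), *and let $C$ be locally $\beta$-Hölder. Suppose that either $\beta>1/2$, or $\beta>1/3$ and all the $C(x)$ are linear subspaces. Then the following statements are equivalent.*

(a) *$K$ is backward extendable.*

(b) *For all $m$, all $F_i$ satisfying* (A2) *and* (A3), *all $\theta>0$ and all $x\in A$,*
$$d(x,S)\le\sqrt{\Omega_\theta(x)/c(\sigma,\theta)}.$$

(c) *For every strongly monotone $C^1$ map $T:\mathbb R^n\to\mathbb R^n$ and every $x\in S_T(0)$, we have $d(x,S_T(\gamma))\to0$ as $\gamma\to0$.*

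*If all the $C(x)$ are linear subspaces, these statements are also equivalent to*

(d) *$K$ is symmetric.*

The proof needs two lemmas. We may assume that $\beta<1$, and we put $\rho=1/(1-\beta)$. Let $N(u)$ be the polar cone of $C(u)$. For $u\in\operatorname{int}A$,
$$u\in S_T(\gamma)\iff\gamma-T(u)\in N(u).$$

The conclusion of the first lemma is a positive semidefiniteness property of the coderivative of $N$. Such properties are familiar for maximal monotone maps (Poliquin and Rockafellar (1998)), but $N$ need not be monotone.

**Lemma 3.** *Assume* (c). *Let $u_0\in\operatorname{int}A$, $\nu_0\in N(u_0)$ and $a,b\in\mathbb R^n$. Suppose that there are $k>0$ and $p>1$ such that*
$$\langle a,u-u_0\rangle+\langle b,\nu-\nu_0\rangle\le k\big(\|u-u_0\|+\|\nu-\nu_0\|\big)^p\tag{5}$$
*for all $(u,\nu)$ near $(u_0,\nu_0)$ with $\nu\in N(u)$. Then $\langle a,b\rangle\le0$.*

*Proof.* Suppose that $\langle a,b\rangle>0$. The matrix
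$$M=I-\frac{bb^\top}{\|b\|^2}+\frac{aa^\top}{\langle a,b\rangle}$$
is symmetric and positive definite, and $Mb=a$. Fix $q\in(1,p)$ and a smooth compactly supported function $\chi$ equal to $1$ near the origin. The function $\eta(w)=\|w\|^q\chi(w/r)$ is $C^1$, with Lipschitz constant $O(r^{q-1})$. For small $r>0$, the map
$$T(u)=M(u-u_0)-\nu_0-\eta(u-u_0)b$$
is therefore strongly monotone, and $u_0\in S_T(0)$.

By (c), as $\varepsilon\downarrow0$ there are $w=w_\varepsilon\to0$ such that $\nu=\varepsilon b-T(u_0+w)$ belongs to $N(u_0+w)$. For small $\varepsilon$,
$$\nu-\nu_0=-Mw+(\varepsilon+\|w\|^q)b.$$
The left side of (5) then equals $(\varepsilon+\|w\|^q)\|b\|^2$, whereas the right side is $O(\varepsilon^p+\|w\|^p)$. This is impossible because $1<q<p$. □

The second lemma improves the Hölder estimate along admissible directions. It uses the penalization method from the theory of viscosity solutions (Crandall *et al.* (1992)).

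**Lemma 4.** *Assume* (c), *and let $C$ be locally $\beta$-Hölder. For every compact $Q\subset\operatorname{int}A$ there are $\tau_0,L_0>0$ such that*
$$d(h,C(z-h))\le L_0\|h\|^\rho\qquad\text{for } z\in Q,\ h\in C(z),\ \|h\|\le\tau_0.$$

*Proof.* Choose $\tau_0$ with $Q+4\tau_0\mathbb B\subset\operatorname{int}A$, and let $L$ be the Hölder constant on this set. Write $h=\tau v$ with $\|v\|=1$ and $0<\tau\le\tau_0$. Put $x=z-h$ and $\psi(u)=d(v,C(u))$. Then $\psi\le1$ and $\psi(z)=0$, and we may assume that $\psi(x)>0$. By Moreau's decomposition,
$$\psi(u)^2=\max_{\nu\in N(u)}\{2\langle\nu,v\rangle-\|\nu\|^2\},\tag{6}$$
and the maximizer has norm $\psi(u)$.

Consider
$$\Theta(s,u)=(1+5s)\psi(u)^2-(2-s)\frac{\|w\|^2}{\tau^2},\qquad w=u-x-s\tau v,$$
on the compact set where $0\le s\le1$ and $\|w\|\le3\tau$. Its maximum is at least $\Theta(0,x)=\psi(x)^2>0$, while $\Theta<0$ when $\|w\|=3\tau$. So a maximum point $(s_0,u_0)$ has $\|w_0\|<3\tau$ and $\psi(u_0)>0$.

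Let $\nu_0$ be the maximizer in (6) at $u_0$, and put $k=(2-s_0)/((1+5s_0)\tau^2)$. Combining (6) with $\Theta(s_0,u)\le\Theta(s_0,u_0)$ gives, for $u$ near $u_0$ and $\nu\in N(u)$,
$$\langle-kw_0,u-u_0\rangle+\langle v-\nu_0,\nu-\nu_0\rangle\le\tfrac12\big(k\|u-u_0\|^2+\|\nu-\nu_0\|^2\big).$$
Lemma 3 yields $\langle w_0,v-\nu_0\rangle\ge0$. Hence $\langle w_0,v\rangle\ge-\|w_0\|\psi(u_0)$. With $\omega=\|w_0\|/\tau$, we obtain
$$\frac{\partial\Theta}{\partial s}(s_0,u_0)=5\psi(u_0)^2+\omega^2+\frac{2(2-s_0)}{\tau}\langle w_0,v\rangle\ge5\psi(u_0)^2+\omega^2-4\omega\psi(u_0)>0.$$

It follows that $s_0=1$. Then $w_0=u_0-z$ and $\psi(u_0)\le L\|w_0\|^\beta$, so
$$0<\psi(x)^2\le6L^2\|w_0\|^{2\beta}-\|w_0\|^2/\tau^2.$$
This forces $\|w_0\|\le(\sqrt6L\tau)^\rho$, and therefore $\psi(x)\le(\sqrt6L)^\rho\tau^{\rho-1}$. Multiplying by $\tau$ proves the lemma. □

*Proof of Theorem 3.* Theorem 1 gives (a)⇒(b). If $x\in S_T(0)$, then $\Omega_\theta(\gamma,x)\le\|\gamma\|^2/(4\theta)$, which gives (b)⇒(c).

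For (c)⇒(a), it suffices to prove that
$$x,z\in\operatorname{int}A,\quad z-x\in C(z)\ \Longrightarrow\ z-x\in C(x).\tag{7}$$
Indeed, in Definition 1(ii) the point $z$ lies in $\operatorname{int}A$, and $z-x$ is a positive multiple of $y-z$.

*Case 1: $\beta>1/2$, so that $\rho>2$.* Let $v=z-x\in C(z)$, and let $Q\subset\operatorname{int}A$ be a compact neighbourhood of $[x,z]$. For a large integer $k$, start from $z_0=z$ and $v_0=v$. Put $z_{j+1}=z_j-v_j/k$, and let $v_{j+1}$ be the projection of $v_j$ onto $C(z_{j+1})$. Then $\|v_j\|\le\|v\|$. While $z_j\in Q$, Lemma 4 gives
$$\|v_{j+1}-v_j\|\le L_0\|v\|^\rho k^{1-\rho}.$$
By induction, for large $k$ and all $j\le k$, we have $z_j\in Q$, and both $\|v_j-v\|$ and $\|z_j-(z-jv/k)\|$ are at most $L_0\|v\|^\rho k^{2-\rho}$. Hence $z_k\to x$ and $v_k\to v$ as $k\to\infty$. Since $v_k\in C(z_k)$, we get $v\in C(x)$.

*Case 2: $\beta>1/3$, so that $\rho>3/2$, and the $C(u)$ are subspaces.* We shall prove that
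$$x\in\operatorname{int}A,\quad v\in C(x)\ \Longrightarrow\ v\in C(x+tv)\ \text{ for all small }t>0.\tag{8}$$
Applied to $v$ and $-v$, this shows that on any line with direction $v$, the set where $v\in C(u)$ is open in the part of the line lying in $\operatorname{int}A$. It is also relatively closed, so (7) follows.

Put $E=C(x)$. The orthogonal projection onto $C(u)$ is locally $\beta$-Hölder in $u$. Hence, on a small closed ball $U\subset\operatorname{int}A$ centred at $x$, the subspace $C(u)$ is the graph of a linear map $G(u):E\to E^\perp$. Here $G$ is $\beta$-Hölder, $G(x)=0$ and $\|G(u)\|\le1$. Define
$$V(u)=v+G(u)v\in C(u),$$
and extend $V$ to a bounded continuous map on $\mathbb R^n$. The map $e+f\mapsto f-G(u)e$, for $e\in E$ and $f\in E^\perp$, vanishes on $C(u)$ and has norm at most $2$. Therefore
$$\|V(u)-V(u_0)\|\le2\,d(V(u_0),C(u))\qquad(u,u_0\in U).\tag{9}$$
Fix $t>0$ such that $4t\|v\|$ is less than the radius of $U$ and less than the number $\tau_0$ of Lemma 4 for $Q=U$. All points used below then lie in $\operatorname{int}U$.

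*Step 1.* Let $\xi\in E^\perp$, and let $\zeta$ be a proximal subgradient of $\langle\xi,V(\cdot)\rangle$ at $u_0\in\operatorname{int}U$. Put $\nu_0=\xi-G(u_0)^\top\xi\in N(u_0)$. For $\nu\in N(u)$, we have $\nu\perp V(u)$, $\nu_0\perp V(u_0)$ and $V(u)-V(u_0)\in E^\perp$. Hence
$$\langle V(u_0),\nu-\nu_0\rangle=-\langle\xi,V(u)-V(u_0)\rangle-\langle\nu-\nu_0,V(u)-V(u_0)\rangle.$$
Thus (5) holds with $a=\zeta$, $b=V(u_0)$ and $p=1+\beta$. Lemma 3 gives $\langle\zeta,V(u_0)\rangle\le0$. By Theorem B, from every point of $\operatorname{int}U$ there starts a solution of $\dot u=V(u)$ along which $\langle\xi,V(u)\rangle$ does not exceed its initial value while the solution stays in $\operatorname{int}U$.

*Step 2.* Let $u(\cdot)$ be any solution of $\dot u=V(u)$ on $[0,\tau]$, where $\tau\le t$ and $\|u(0)-x\|\le2t\|v\|$. Put $u_0=u(0)$ and
$$\delta=\max_{s\le\tau}\|V(u(s))-V(u_0)\|.$$
Then $\|u(s)-u_0-sV(u_0)\|\le\tau\delta$. Apply Lemma 4 with $z=u_0$ and $h=-sV(u_0)$. Together with (9) and the Hölder estimate, it gives
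$$\delta\le L_1\big(\tau^{\rho-1}+(\tau\delta)^\beta\big).$$
Since $\beta/(1-\beta)=\rho-1$, we conclude that
$$\delta\le L_2\tau^{\rho-1}.\tag{10}$$
The constants $L_1$ and $L_2$ do not depend on $\tau$ or on the solution.

*Step 3.* We now steer the solution as in the approachability argument of Blackwell (1956). Let $\tau=t/k$ and $u_0=x$. Given $u_j$, put $\xi_j=V(u_j)-v\in E^\perp$. Follow the solution from Step 1 with $\xi=\xi_j$ for time $\tau$, and call its endpoint $u_{j+1}$. Then $\langle\xi_j,\xi_{j+1}-\xi_j\rangle\le0$, so (10) gives
$$\|\xi_{j+1}\|^2\le\|\xi_j\|^2+L_2^2\tau^{2\rho-2}.$$
As $\xi_0=0$, we obtain $\|\xi_j\|^2\le L_2^2t\,\tau^{2\rho-3}$ for all $j\le k$. This bound tends to $0$ as $k\to\infty$, because $\rho>3/2$. With (10), it shows that the velocity of the concatenated solution converges uniformly to $v$. Hence $u_k\to x+tv$ and $V(x+tv)=v$. This proves (8), and so (a).

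It remains to compare (a) and (d) for subspaces. Remark 2(ii) gives (d)⇒(a). Assume (a), and let $x\in K(z)$. If $x,z\in\operatorname{int}A$, then $z+\varepsilon(z-x)\in K(z)$ for small $\varepsilon>0$, so $z\in K(x)$.

In general, choose $z_k\in\operatorname{int}A$ and $x_k\in K(z_k)$ with $z_k\to z$ and $x_k\to x$. Replacing $x_k$ by $(1-1/k)x_k+z_k/k$, we may assume that $x_k\in\operatorname{int}A$. Then $z_k\in K(x_k)$, and closedness of the graph gives $z\in K(x)$. □

**Remark 3.** The proof of (b)⇒(c) works for any estimate $d(x,S_T(\gamma))\le\omega(\Omega_\theta(\gamma,x))$ in which $\omega$ is independent of $\gamma$ and $\omega(r)\to0$ as $r\to0$. For the maps of Theorem 3 there is thus no intermediate behaviour. Either the sharp bound (3) holds for all problems, or some strongly monotone $C^1$ operator admits no such estimate at all.

**Remark 4.** The form (4) cannot be dropped from Theorem 3. Let $A=[0,1]$ and $K(x)=[0,\min\{2x,1\}]$. The points $x=1/4$, $z=3/4$ and $y=1$ show that $K$ is not backward extendable.

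Nevertheless (b) holds. Given $x>0$, take $x_0$ from Theorem 1 for the constant map $A$. This point also solves the problem with constraint $K$. If $x_0\le2x$, the proof of (3) applies unchanged. Otherwise, convexity and (2) give $F(x,2x)\le-\sigma x^2$. Then $\Omega_\theta(x)\ge c(\sigma,\theta)x^2$, which suffices because $0\in S$.

## 4. Conclusions

Under (A1)–(A3), backward extendability gives a sharp error bound for $(\mathrm{MPVQEP})_\gamma$ at every feasible point. It also makes the solution sets connected and Hölder stable in the sense of Theorem 2. The condition is necessary for Hölder fields of cones with exponent above $1/2$. For Hölder fields of subspaces with exponent above $1/3$, it is necessary and coincides with symmetry.

We do not know whether the exponents $1/2$ and $1/3$ can be lowered. A characterization for constraint maps that are not of the form (4) also remains open.
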